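# The Exact Exchange Rate between Bits, Synchronizations, and Precision in Distributed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**A Pareto Frontier for All Protocols in Fixed Dimension**

Working paper • January 2027 • Theoretical research note

## Abstract

Suppose $N$ i.i.d. observations are divided equally among $K\to\infty$ workers, with $K=N^{\alpha+o(1)}$ and $0\le\alpha<1$. We determine how many bits are needed to reproduce the centralized maximum likelihood estimator (MLE) to within $N^{-\gamma}$ in $R$ rounds. The dimension $p$, the number of rounds and $\gamma\ge1/2$ are fixed. The model is smooth and correctly specified, satisfies moment and identification conditions, and has a *depth* $d\le\infty$: its log-likelihood derivatives are jointly nondegenerate through order $d$ and determine those of higher order. The optimal average payload per worker is $(\beta+o(1))\log_2N$ bits, where $\beta$ is the value of an explicit finite linear program in $(p,d,\alpha,R,\gamma)$. The lower bound holds in each such model, for arbitrary interactive randomized protocols, unlimited local computation, and any fixed positive success probability. One local fit per worker, followed by derivative evaluations, attains it. The theorem covers the exponential model, Cauchy location, and linear and logistic regression with bounded continuous covariates.

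**Keywords:** maximum likelihood; distributed estimation; communication complexity; synchronization; strong converse.

**JEL codes:** C13, C55, C63.

## 1. Introduction

A distributed estimator can be brought closer to the centralized MLE by computing more locally, by sending longer messages, or by synchronizing more often. Boucher and GPT-6.1 (2026) compare two such options. They show that a local jackknife followed by one Newton step is first-order equivalent to the centralized MLE when $K=o(N^{7/8})$. They close by asking for the Pareto frontier among local refits, synchronizations, transmitted bytes and precision over a class of nonlinear likelihoods. This paper computes that frontier to leading order, with precision measured as in their experiment, by the gap to the same-sample centralized MLE.

Many upper bounds are known. They cover averaging (Zhang et al., 2013), one-step and surrogate-likelihood methods (Huang and Huo, 2019; Jordan et al., 2019; Fan et al., 2023), and third-order summaries (Montagnani et al., 2026; Zhang, 2026). The available lower bounds address narrower or different questions. Liu and Ihler (2014) find the smallest gap attainable by combining local MLEs once. Duchi et al. (2014) treat interactive protocols, but bound the error to the true parameter, which saturates at $N^{-1/2}$. Salehkaleybar et al. (2021) solve a one-round problem up to logarithms, in the worst case over losses with Lipschitz gradients. In worst-case optimization, the bit bound of Tsitsiklis and Luo (1987) does not depend on the number of rounds, and the multi-round bounds of Arjevani and Shamir (2015) restrict the form of the algorithm.

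The answer has a short description. Let $n_j=\binom{p+j-1}{j}$ be the number of partial derivatives of order $j$, put $e_0=(1-\alpha)/2$, and define

$$
\boxed{\;\beta=\min_{\frac12\le e_1\le\dots\le e_R=\gamma}\ \sum_{j=1}^{d} n_j\max_{1\le t\le R}\Bigl(e_t-(j-1)e_{t-1}-\tfrac12\Bigr)_+ .\;}\tag{1}
$$

Only finitely many terms can be nonzero. Under the assumptions of Section 2, Theorem 5.3 shows that $(\beta+o(1))\log_2N$ bits per worker are necessary and sufficient. The number $N^{-e_t}$ is the gap after round $t$. The $j$th summand counts the digits of the $j$th derivatives that must eventually be disclosed.

The protocol is built from familiar parts: Taylor summaries, unbiased rounding, and modular quantization with side information (Davies et al., 2021; Mayekar et al., 2021). The main contribution is the converse. Abelson (1980) and Luo and Tsitsiklis (1991) prove communication bounds by differentiating smooth real-valued messages. Bit strings cannot be differentiated, so we attach to an arbitrary transcript a nested family of ellipsoids that plays the role of their tangent spaces. The construction is related in spirit to the measure-adapted vector fields of Gressman (2013). A theorem of Kane (2014) supplies the correct dependence on $K$.

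## 2. Model, protocols, and information exchange

### 2.1 Likelihood and partitioning

Let $X_1,\dots,X_N$ be i.i.d. with log-density $\ell(x;\theta)$. The parameter space $\Theta\subset\mathbb R^p$ is a closed ball, and the true value $\theta$ lies in a closed ball $\Theta_0\subset\operatorname{int}\Theta$ of positive radius. Worker $k$ holds a block $\mathcal D_k$ of $m=N/K$ observations, with average log-likelihood $F_k$. Put

$$
L_N=K^{-1}\sum_kF_k,\qquad \widehat\theta_N\in\arg\max_\Theta L_N,\qquad \mathcal L_\theta(\tau)=\mathbb E_\theta\,\ell(X;\tau).
$$

Throughout, the model, $R\ge1$ and $\gamma\ge1/2$ are fixed, and

$$
K\to\infty,\qquad \log K/\log N\to\alpha\in[0,1).\tag{2}
$$

Write $\delta=m^{-1/2}=N^{-e_0+o(1)}$ and $\Lambda=\log N$. Constants $C$ do not depend on $N$ or on the protocol.

### 2.2 Protocols and payload

In each of $R$ rounds, all workers simultaneously post a binary word. Let $\Pi_t$ be the transcript after round $t$. A worker's word in round $t$ is any measurable function of its block, of $\Pi_{t-1}$, and of public or private random seeds independent of the data. The word belongs to a prefix-free code that may depend on the worker, on $\Pi_{t-1}$ and on the public seed. Lengths may therefore be adaptive, and reading the transcript is free.

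The coordinator holds no data and outputs a function $\widetilde\theta$ of $\Pi_R$ and the public seed. The protocol has *payload* $B$ if at most $KB$ bits are posted in every execution. For $0<\rho<1$, let $B_N^*(R,\gamma,\rho)$ be the least payload compatible with

$$
\inf_{\theta\in\Theta_0}\mathbb P_\theta\bigl(|\widetilde\theta-\widehat\theta_N|\le N^{-\gamma}\bigr)\ge\rho.\tag{3}
$$

### 2.3 Regularity and the benchmark MLE

**Assumption 2.1 (Smoothness and identification).** Each $\ell(x;\cdot)$ is $C^\infty$ on $\Theta$, and $\sup_{\theta\in\Theta_0}\mathbb E_\theta\|\ell(X;\cdot)\|_{C^j(\Theta)}^q<\infty$ for all $j,q$. For some $c>0$, $\mathcal L_\theta(\theta)-\mathcal L_\theta(\tau)\ge c|\tau-\theta|^2$ for all $\theta\in\Theta_0$ and $\tau\in\Theta$.

**Assumption 2.2 (Depth $d\in\{1,2,\dots,\infty\}$).**

(a) There is $\theta_0\in\operatorname{int}\Theta_0$ with the following property. For every finite $M\le d$, some finite sum of independent copies of $(\partial^a\ell(X;\theta_0))_{1\le|a|\le M}$ has, under $\mathbb P_{\theta_0}$, a nonzero absolutely continuous part.

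(b) If $d<\infty$, then $\ell(x;\tau)=c_0(x)+\ell_0(\tau)+T(x)^\top\chi(\tau)$ with $\ell_0$ and $\chi$ smooth. At each $\tau\in\Theta$, the vectors $\partial^a\chi(\tau)$, $1\le|a|\le d$, form a basis of $\mathbb R^{n_1+\dots+n_d}$.

**Remark 2.3.** Appendix A shows that the exponential model has depth $1$, Gaussian linear regression with continuous covariates has depth $2$, and Cauchy location and logistic regression with continuous covariates have infinite depth.

Write $U\prec u$ if $\sup_\theta\mathbb P_\theta(|U|>N^\varepsilon u)=O(N^{-A})$ for all $\varepsilon,A>0$. By Rosenthal's inequality and the Sobolev embedding, an average log-likelihood of $n$ observations is within $O(n^{-1/2})$ of $\mathcal L_\theta$ in every $L^q(C^j)$ norm. By the identification condition, the distance from its maximizer to $\theta$ is at most a constant times its $C^1$ error. Hence

$$
\max_k\|F_k-\mathcal L_\theta\|_{C^j}\prec\delta,\qquad \max_k|\widehat\theta_{k}-\theta|\prec\delta,\qquad \mathbb E_\theta|\widehat\theta_N-\theta|^q=O(N^{-q/2}),\tag{4}
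$$

where $\widehat\theta_k$ is the local MLE. Also $\nabla^2\mathcal L_\theta(\theta)\preceq-2cI$.

Fix an integer $M_*$ with $(M_*-1)e_0>\gamma$. Put $M=d$ if $d<\infty$ and $M=M_*$ otherwise, and let $D=n_1+\dots+n_M$. All terms of (1) with $j>M$ vanish.

## 3. A successive-refinement protocol

**Proposition 3.1 (Achievability).** *Under (2) and Assumptions 2.1 and 2.2(b), for every $b>\beta$ there are $R$-round protocols with payload at most $b\log_2N$ for which the probability in (3) tends to one uniformly in $\theta$. Each worker maximizes its likelihood once.*

*Proof.* It suffices to obtain $|\widetilde\theta-\widehat\theta_N|\prec N^{-\gamma}$ at a cost arbitrarily close to the objective in (1), for any feasible $(e_t)$. The claim then follows by taking a minimizer and increasing $e_R$ slightly. Define

$$
r_{0,j}=0,\qquad r_{t,j}=\max_{s\le t}\bigl(e_s-(j-1)e_{s-1}-\tfrac12\bigr)_+,\qquad h_{t,j}=\delta N^{-r_{t,j}}.
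$$

The numbers $r_{t,j}$ are nondecreasing in $t$ and nonincreasing in $j$. Since $(e_t)$ is nondecreasing,

$$
r_{t,j}\le r_{t,i}+(i-j)e_{t-1}\quad(i\ge j),\qquad \tfrac12+r_{t,j}+(j-1)e_{t-1}\ge e_t.\tag{5}
$$

When $d=\infty$, we also have $r_{t,j}\le(M-j)e_0$ for $j\le M$.

*Messages.* Fix $\varepsilon>0$. In round $t$, worker $k$ uses a center $c_{k,t}$. For $t=1$ this is its local MLE rounded to $\delta\mathbb Z^p$. For $t\ge2$ it is the coordinator's current estimate $\theta^{(t-1)}$.

For each $a$ with $1\le|a|=j\le M$, the worker rounds $\partial^aF_k(c_{k,t})/h_{t,j}$ to an adjacent integer $Z_{k,t,a}$, without bias and with fresh randomness. It sends

$$
Z_{k,t,a}\bmod\bigl\lceil N^{r_{t,j}-r_{t-1,j}+\varepsilon}\bigr\rceil .
$$

In round 1 it also sends the coordinates of $c_{k,1}/\delta$ modulo $\lceil N^\varepsilon\rceil$. Worker 1 alone sends its first-round integers in full, using $O(\log N)$ bits. Arbitrary defaults are used on the negligible events that these overflow or that a center leaves $\Theta$. Because $K\to\infty$, the payload is $(\sum_jn_jr_{R,j}+O(\varepsilon)+o(1))\log_2N$, as required.

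*Surrogates.* Let $S_{k,t}$ be the function whose derivatives of orders $1,\dots,M$ at $c_{k,t}$ are $h_{t,|a|}Z_{k,t,a}$. It is taken from $\ell_0+\operatorname{span}\chi$ when $d<\infty$, and is a polynomial of degree at most $M$ otherwise. Up to a constant,

$$
S_{k,t}-F_k=\sum_a\xi_{k,a}\varphi_{k,a}+\mathrm{Rem}_k.\tag{6}
$$

Here the rounding errors satisfy $|\xi_{k,a}|\le h_{t,|a|}$, and the functions $\varphi_{k,a}$ are dual to the derivatives at $c_{k,t}$. Thus, for $|a'|\ge1$,

$$
|\partial^{a'}\varphi_{k,a}(\tau)|\le C|\tau-c_{k,t}|^{(|a|-|a'|)_+}.
$$

The remainder vanishes when $d<\infty$. Otherwise its derivatives of order $j\le M$ are at most $C\|F_k\|_{C^{M+1}}|\tau-c_{k,t}|^{M+1-j}$.

After decoding, the coordinator lets $\theta^{(t)}$ maximize $\bar S_t=K^{-1}\sum_kS_{k,t}$ on the ball of radius $1/\Lambda$ about $c_{1,1}$. The output is $\theta^{(R)}$.

*Induction.* Suppose $\max_k|c_{k,t}-\widehat\theta_N|\prec N^{-e_{t-1}}$, which holds for $t=1$ by (4). By (5) and (6), uniformly over points at distance $\prec N^{-e_{t-1}}$ from $\widehat\theta_N$,

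$$
\max_k|\partial^a(S_{k,t}-F_k)|\prec h_{t,|a|},\qquad 1\le|a|\le M.\tag{7}
$$

The coordinator decodes each residue to the integer nearest a prediction. In round 1, it predicts $c_{k,1}$ by $c_{1,1}$, and then $\partial^aF_k(c_{k,1})$ by $\partial^aS_{1,1}(c_{k,1})$. Both errors are $\prec\delta$, by (4) and (7). In round $t\ge2$ it uses $\partial^aS_{k,t-1}(c_{k,t})$, whose error is $\prec h_{t-1,|a|}$ by (7) for the previous round. Each modulus exceeds the corresponding error bound, measured in grid units, by a factor $N^\varepsilon$. All decodings are therefore correct with probability $1-O(N^{-A})$.

Given the data and the earlier randomness, the $\xi_{k,a}$ are independent and centered. Hoeffding's inequality and (5) give

$$
|\nabla(\bar S_t-L_N)(\widehat\theta_N)|\prec\max_jK^{-1/2}h_{t,j}N^{-(j-1)e_{t-1}}+N^{-M_*e_0}\le2N^{-e_t}.
$$

With probability $1-O(N^{-A})$, the coordinator's ball contains $\widehat\theta_N$, $\nabla L_N(\widehat\theta_N)=0$, and $\nabla^2\bar S_t\preceq-cI$ on the ball. Hence $|\theta^{(t)}-\widehat\theta_N|\prec N^{-e_t}$, which closes the induction. □

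## 4. A volume decomposition of an arbitrary transcript

### 4.1 Quoted results

The *complexity* of a semialgebraic set bounds the number and degrees of the polynomials that describe it, with no restriction on their coefficients. The complexity of a function is that of its graph. We use four published results.

- **(T1)** A set defined by a fixed first-order formula over the reals has complexity bounded uniformly in the real parameters of the formula. Sets of bounded complexity have boundedly many connected components. A semialgebraic function is $C^1$ off a closed null set (Bochnak et al., 1998).
- **(T2)** For $\varrho\le r$, the $\varrho$-neighborhood of the zero set of a nonzero polynomial of bounded degree meets a ball of radius $r$ in $\mathbb R^p$ in volume at most $C\varrho r^{p-1}$ (Wongkew, 1993).
- **(T3)** If i.i.d. vectors have finite variance and some partial sum has a nonzero absolutely continuous part, their standardized sums converge in total variation to a nondegenerate normal law (Prokhorov's theorem; see Bally and Caramellino, 2016).
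- **(T4)** If $g$ is the sign of a polynomial of bounded degree on $\{-1,1\}^n$, $n\ge2$, then $\sum_i\mathbb P(g(\sigma)\ne g(\sigma^{(i)}))\le C\sqrt n(\log n)^C$. Here $\sigma$ is uniform and $\sigma^{(i)}$ has its $i$th sign reversed (Kane, 2014).

### 4.2 Reduction to a finite summary

Take protocols satisfying (3), and draw $\theta$ uniformly from $\{|\theta-\theta_0|\le\delta\}$. Fix all seeds so that the success probability under this prior is at least $\rho$. From now on, $\mathbb P$ denotes the joint law of $\theta$ and the data, and "w.h.p." means with probability $1-o(1)$, uniformly in the worker.

Let $P_0$ be the law of one block under $\theta_0$. The law of one block under $\theta$ has Kullback–Leibler divergence at most $Cm\delta^2=C$ from $P_0$. By data processing, every set $E$ of blocks satisfies

$$
\mathbb P_\theta(\mathcal D_k\in E)\le C/\log(1/P_0(E)).\tag{8}
$$

Define

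$$
z_k=\bigl(\partial^a(F_k-\mathcal L_{\theta_0})(\theta_0)\bigr)_{1\le|a|\le M}\in\mathbb R^D,\qquad y_k=\frac{z_k}{\delta\Lambda},\qquad\bar z=K^{-1}\sum_kz_k.
$$

By (T3), there is a Borel set $\mathcal Y\subset(-1,1)^D$ with $P_0(y_k\in\mathcal Y)\to1$ on which the $P_0$-law of $y_k$ has a density at most $C\Lambda^D$. Call a block *good* if $y_k\in\mathcal Y$. By (8), $z_1\to0$ in probability, and then $\bar z\to0$ in probability by (4).

Up to a constant, the Taylor polynomial of $L_N$ at $\theta_0$ of degree $\max(M,M_*)$ is $\Phi(\cdot\,;\bar z)$, where

$$
\Phi(\tau;z)=\Phi_0(\tau)+z^\top\eta(\tau).
$$

The polynomials $\Phi_0$ and $\eta$ are fixed, and the vectors $\partial^a\eta(\theta_0)$, $1\le|a|\le M$, are the standard basis of $\mathbb R^D$. For $d=\infty$, the components of $\eta$ are $(\tau-\theta_0)^a/a!$. For $d<\infty$, $\eta$ is the Taylor polynomial of a linear transform of $\chi$.

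Choose a small fixed ball $\mathcal U$ about $\theta_0$. On it the matrix $(\partial^a\eta(\tau))_a$ has determinant in $[1/2,2]$. For $z$ in a small fixed ball about zero, $\Phi(\cdot\,;z)$ is uniformly strongly concave on $\mathcal U$ and has a unique critical point $\vartheta(z)$ there. Set $\vartheta=\theta_0$ for other $z$. The map $\vartheta$ is semialgebraic, and near zero it is smooth with

$$
\mathrm D\vartheta(z)=H^{-1}\mathrm D\eta(\vartheta(z))^\top,\qquad C^{-1}I\preceq H=-\nabla^2_\tau\Phi(\vartheta(z);z)\preceq CI.\tag{9}
$$

Put $\tau_*=\vartheta(\bar z)$. Taylor's theorem gives $\nabla_\tau\Phi(\widehat\theta_N;\bar z)=O_p(\delta^{M_*})$, so

$$
\tau_*-\widehat\theta_N=o_p(N^{-\gamma}),\qquad\tau_*-\theta=O_p(N^{-1/2}).\tag{10}
$$

### 4.3 Splitting a volume by derivative order

For a $D\times D$ matrix $G\succeq I$, write $\|w\|_G=|G^{-1/2}w|$. For $\tau\in\mathcal U$, let $Q_j(G,\tau)$ be the orthogonal projection onto

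$$
W_j=\operatorname{span}\{G^{-1/2}\partial^a\eta(\tau):1\le|a|\le j\},
$$

with $Q_0=0$. Let $V_j(G,\tau)$ be the $n_j$-dimensional volume spanned by the vectors $(I-Q_{j-1})G^{-1/2}\partial^a\eta(\tau)$, $|a|=j$. Gram–Schmidt orthogonalization gives

$$
\prod_{j=1}^MV_j(G,\tau)\ge\tfrac12(\det G)^{-1/2},\qquad V_j(G,\tau)\le C.\tag{11}
$$

The number $V_j^2$ is a Gram determinant of fixed vectors in a quotient norm of $\|\cdot\|_G$. It is therefore nonincreasing in $G$.

Call a centered nondegenerate ellipsoid $\mathcal E\subset\mathbb R^p$ *admissible for* $(G,\tau)$ if the directional derivatives in $\tau$ satisfy $\|\partial_vQ_j(G,\tau)\|_{\rm op}\le1$ for all $v\in\mathcal E$ and all $j$. Let $|\mathcal E|$ be its volume divided by that of the unit ball.

**Lemma 4.1 (Scores control higher derivatives).** *If $\mathcal E$ is admissible for $(G,\tau)$, then for $1\le j\le M$,*

$$
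V_j^{1/n_j}\le V_1^{1/p}\,|\mathcal E|^{-(j-1)/p}.\tag{12}
$$

*Proof.* For fixed directions $v_1,\dots,v_j$, put $w=G^{-1/2}\partial_{v_1}\cdots\partial_{v_j}\eta$ and $[v_1\cdots v_j]=(I-Q_{j-1})w$. The field $Q_{j-1}w$ is a smooth combination of derivatives of order at most $j-1$, so its derivatives lie in $W_j$. Differentiating the identity $(I-Q_j)[v_1\cdots v_j]=0$ therefore gives, for $j<M$,

$$
[v\,v_1\cdots v_j]=(I-Q_j)\,\partial_v[v_1\cdots v_j]=(\partial_vQ_j)[v_1\cdots v_j].
$$

Thus adjoining a factor $v\in\mathcal E$ cannot increase the length of a bracket.

Choose a basis $u_1,\dots,u_p$ that is orthonormal for the norm with unit ball $\mathcal E$ and whose brackets $[u_i]$ are orthogonal. Its matrix $U$ has $|\det U|=|\mathcal E|$, and $\prod_i|[u_i]|=|\mathcal E|V_1$.

Brackets are symmetric in their factors. Hence, for $|a|=j$, we have $|[u^a]|\le|[u_i]|$ whenever $a_i>0$, and so

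$$
|[u^a]|\le\prod_i|[u_i]|^{a_i/j}.
$$

The $j$th symmetric power of $U$ has determinant $(\det U)^{jn_j/p}$, and $\sum_{|a|=j}a_i/j=n_j/p$. Hadamard's inequality applied to the vectors $[u^a]$ yields $|\mathcal E|^{jn_j/p}V_j\le(|\mathcal E|V_1)^{n_j/p}$, which is (12). □

The shape of $\mathcal E$ does not appear in (12). For this reason a protocol gains nothing by resolving some parameter directions before others.

### 4.4 Ellipsoids attached to messages

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. A *test function* is a function of $z\in\mathbb R^D$ of one of two kinds:

- an entry of $Q_j(G,\vartheta(z))$, for a constant matrix $G\succeq I$;
- $\operatorname{clip}(c_1\vartheta_i(z)+c_2)$, for real $c_1,c_2$.

By (T1), test functions have uniformly bounded complexity. Let $\mathcal F$ consist of all semialgebraic functions $(-1,1)^D\to[-1,1]$ of complexity at most $C_0$. Choose $C_0$ so that $\mathcal F$ contains the coordinates and every function $y\mapsto\operatorname{clip}(c_1\phi(z+c_2y)+c_3)$ with $\phi$ a test function.

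A *list* is a finite sequence $f_1,\dots,f_J$ in $\mathcal F$ that begins with the $D$ coordinates. Its matrix is $G(y)=\sum_i\nabla f_i(y)\nabla f_i(y)^\top\succeq I$, defined almost everywhere.

**Lemma 4.2 (A short list controls every gradient).**

(i) *Every list of length $J$ satisfies $\int\sqrt{\det G(y)}\,dy\le CJ^D$.*

(ii) *Let $\mu$ be a probability measure on $(-1,1)^D$ with density at most $e^u$, where $u\ge0$, and let $0<\varepsilon<1$. Every list of length $J_0$ extends to a list of length at most $2J_0+C(1+u)\varepsilon^{-2}$ such that*

$$
\mu\{y:\|\nabla f(y)\|_{G(y)}>1\}\le\varepsilon\qquad\text{for every }f\in\mathcal F.\tag{13}
$$

*Proof.* (i) By the Cauchy–Binet formula, $\sqrt{\det G}\le\sum_I|\det\mathrm Df_I|$, where $f_I$ runs over the $D$-element sublists. Each $f_I$ maps into $[-1,1]^D$. Its nondegenerate preimages of a point are isolated in a fiber of bounded complexity, so (T1) bounds their number. The area formula gives $\int|\det\mathrm Df_I|\le C$.

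(ii) Append a function that violates (13) as long as one exists. Appending $f$ multiplies $\det G$ by $1+\|\nabla f\|_G^2$. Each step therefore raises $\mathbb E_\mu\log\det G$, which starts nonnegative, by at least $\varepsilon\log2$. At length $J$, Jensen's inequality and (i) give

$$
(J-J_0)\,\varepsilon\log2\le2\log(Ce^uJ^D).
$$

Since $\log J\le\sqrt J$, the process stops within the stated length. □

Let $\lambda_k$ be the total number of bits posted by worker $k$.

**Proposition 4.3 (Linearization of a protocol).** *There are matrices $G_{k,t}\succeq I$, each determined by $(\Pi_{t-1},\mathcal D_k)$, with the following properties.*

(a) *W.h.p., $G_{k,1}\preceq\dots\preceq G_{k,R}$ and $\frac12\log_2\det G_{k,R}\le\lambda_k+C\log(\Lambda+\lambda_k)$.*

(b) *Let $f\in\mathcal F$ be chosen measurably from $\Pi_t$, $\theta$, the blocks other than $\mathcal D_k$, and independent auxiliary randomness. Then w.h.p. $f$ is differentiable at $y_k$ and $\|\nabla f(y_k)\|_{G_{k,t}}\le1$. The $o(1)$ is uniform over the rule for choosing $f$.*

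*Proof.* Let the *cell* $A_{k,t}$ be the set of good blocks on which worker $k$, shown the observed transcripts $\Pi_0,\dots,\Pi_{t-1}$, would send its observed first $t$ words. The cell depends only on $\Pi_{t-1}$ and on that worker's $t$th word.

If $P_0(A_{k,t})>0$, let $\mu$ be the law of $y_k$ under $P_0(\cdot\mid A_{k,t})$. Its density is at most $C\Lambda^D/P_0(A_{k,t})$. For each history, apply Lemma 4.2(ii) with $\varepsilon=1/\Lambda$ to extend the list of the previous round, starting from the coordinates in round 1. Let $G_{k,t}$ be the matrix of the new list at $y_k$. Set $G_{k,t}=I$ if the block is not good, the cell is null, or the list is not differentiable at $y_k$.

Now fix $\theta$, the other blocks and the auxiliary randomness, and let $\mathcal D_k$ vary with law $P_0$. The cells of round $t$ partition the good blocks, and $\Pi_t$ is constant on each cell. So is the choice of $f$. By (13), statement (b) fails with $P_0$-probability at most $1/\Lambda+o(1)$.

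With the other blocks fixed, the concatenated words of worker $k$ form a prefix-free set. By Kraft's inequality, the final cells with $P_0(A_{k,R})<2^{-\lambda_k}/\Lambda$ have total probability at most $1/\Lambda$. For every other final cell, all $R$ densities used above are at most $C\Lambda^{D+1}2^{\lambda_k}$. The final list then has length $J\le C(\Lambda+\lambda_k)^3$. By Lemma 4.2(i) and Markov's inequality,

$$
\sqrt{\det G_{k,R}}\le C\Lambda^{D+2}\,2^{\lambda_k}J^D
$$

outside a fraction $1/\Lambda$ of the cell. The matrices are nested because the lists are.

Both statements thus fail with $P_0$-probability $o(1)$, uniformly in the quantities held fixed. Inequality (8) transfers this to $\mathbb P$. □

## 5. The cost of a synchronization and the exact frontier

To use Lemma 4.1 we need large admissible ellipsoids. They exist because a worker, when it speaks, does not yet know where the centralized MLE will fall. Let $(k,k')$ be a uniformly chosen ordered pair of distinct workers, independent of everything else.

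**Lemma 5.1 (Uncertainty left by the other workers).** *Let $1\le t\le R$, and let $\phi$ be a test function determined by $(k,\Pi_t,\mathcal D_k)$. Then w.h.p. $\phi$ is differentiable at $\bar z$ and*

$$
\|\nabla\phi(\bar z)\|_{G_{k',t}}\le\sqrt N\,\Lambda^{C}.\tag{14}
$$

*Proof.* Condition on $(k,\theta,\Pi_t,\mathcal D_k)$. The event that $\Pi_t$ takes a given value is a product of events for the separate blocks, so the remaining blocks are still independent. For $i\ne k$, use auxiliary randomness to draw an independent copy $z_i'$ from the conditional law of $z_i$. This law depends only on $(\theta,\Pi_t)$. Put $\bar z^{(i)}=\bar z+(z_i'-z_i)/K$.

Given the unordered pairs $\{z_i,z_i'\}$, the vector $\bar z$ is an affine function of $K-1$ independent fair signs. Reversing sign $i$ produces $\bar z^{(i)}$. Each event $\{\phi(\bar z)>u\}$ is a Boolean combination of boundedly many polynomial threshold functions of these signs, all of bounded degree. Apply (T4) and integrate over $u\in[-1,1]$:

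$$
\sum_{i\ne k}\mathbb E\,|\phi(\bar z)-\phi(\bar z^{(i)})|\le C\sqrt K\,\Lambda^{C_1}.
$$

With $\omega=K^{-1/2}\Lambda^{C_1+1}$, Markov's inequality shows that $|\phi(\bar z)-\phi(\bar z^{(k')})|<\omega$ w.h.p. Consider

$$
f(y)=\operatorname{clip}\Bigl(\omega^{-1}\Bigl[\phi\Bigl(\frac1K\sum_{i\ne k'}z_i+\frac{\delta\Lambda}{K}\,y\Bigr)-\phi(\bar z^{(k')})\Bigr]\Bigr).
$$

This function belongs to $\mathcal F$. It depends on $\mathcal D_{k'}$ only through $\Pi_t$, since $z_{k'}$ cancels in $\bar z^{(k')}$. Proposition 4.3(b) therefore applies to worker $k'$. W.h.p. the clipping is inactive near $y_{k'}$, so $\|\nabla\phi(\bar z)\|_{G_{k',t}}\le K\omega/(\delta\Lambda)=\sqrt N\Lambda^{C_1}$. □

**Lemma 5.2 (Uncertainty in the first round).** *W.h.p. there is an ellipsoid $\mathcal E$ admissible for $(G_{k,1},\tau_*)$ with $|\mathcal E|\ge\delta^p/\Lambda$.*

*Proof.* The matrix $G_{k,1}$ depends on $\mathcal D_k$ alone. On the cube $\theta_0+2\delta(-1,1)^p$, put

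$$
\Gamma(\tau)=(2\delta)^{-2}I+\sum_q\nabla q(\tau)\nabla q(\tau)^\top,
$$

where $q$ runs over the entries of all the $Q_j(G_{k,1},\cdot)$. The ellipsoid $\{v:v^\top\Gamma(\tau)v\le1\}$ is admissible at $\tau$ and has normalized volume $(\det\Gamma(\tau))^{-1/2}$.

After rescaling the cube, the proof of Lemma 4.2(i) in dimension $p$ gives $\int\sqrt{\det\Gamma}\le C$. The subset $\mathcal B$ of the cube on which $\sqrt{\det\Gamma}>\Lambda\delta^{-p}$ thus has volume $O(\delta^p/\Lambda)$. It has bounded complexity, so its boundary lies in the zero set of a nonzero polynomial of bounded degree. By (T2), its $\delta K^{-1/4}$-neighborhood $\mathcal B^+$ has volume $o(\delta^p)$.

If $\mathcal D_k$ had law $P_0$ independently of $\theta$, the event $\{\theta\in\mathcal B^+\}$ would have probability $o(1)$. The actual law of $(\theta,\mathcal D_k)$ has bounded divergence from that product law. As in (8), it follows that $\mathbb P(\theta\in\mathcal B^+)\to0$. Finally, $N^{-1/2}=o(\delta K^{-1/4})$, so (10) places $\tau_*$ in the cube and outside $\mathcal B$ w.h.p. □

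**Theorem 5.3 (Exact bit–round–precision frontier).** *Under (2) and Assumptions 2.1 and 2.2, for all fixed $R\ge1$, $\gamma\ge1/2$ and $\rho\in(0,1)$,*

$$
\boxed{\;\lim_{N\to\infty}\frac{B_N^*(R,\gamma,\rho)}{\log_2N}=\beta ,\;}
$$

*with $\beta$ given by (1).*

*Proof.* Proposition 3.1 gives the upper bound. For the converse, suppose that along a subsequence (3) holds with payload at most $b\log_2N$. Define

$$
s_{k,t,j}=-\frac{\log V_j(G_{k,t},\tau_*)}{n_j\log N}.
$$

Every $o(1)$ below is deterministic.

*Payload.* By (11) and Proposition 4.3(a), w.h.p. the numbers $s_{k,t,j}$ are at least $-o(1)$, are nondecreasing in $t$, and satisfy

$$
\sum_{j=1}^Mn_js_{k,R,j}\le\frac{\lambda_k+C\log(\Lambda+\lambda_k)}{\log_2N}+o(1).\tag{15}
$$

*First round.* Lemmas 4.1 and 5.2 give, w.h.p.,

$$
s_{k,1,j}\ge s_{k,1,1}-(j-1)e_0-o(1).\tag{16}
$$

*Later rounds.* Put

$$
\mathcal T_t=\{\mathrm D\vartheta(\bar z)u:\ u^\top G_{k',t}u\le1\}.
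$$

By (9), $|\mathcal T_t|=V_1(G_{k',t},\tau_*)/\det H$. For $t\ge2$, the entries of $Q_j(G_{k,t},\vartheta(\cdot))$ are test functions determined by $(k,\Pi_{t-1},\mathcal D_k)$. This is the step that uses the round structure. Lemma 5.1, applied at time $t-1$, shows that $\mathcal T_{t-1}/(D\sqrt N\Lambda^C)$ is w.h.p. admissible for $(G_{k,t},\tau_*)$. Lemma 4.1 then gives

$$
s_{k,t,j}\ge s_{k,t,1}-(j-1)\bigl(s_{k',t-1,1}+\tfrac12\bigr)-o(1).\tag{17}
$$

*Final precision.* Apply Lemma 5.1 at time $R$ to the test functions $\operatorname{clip}(N^\gamma(\vartheta_i(\cdot)-\widetilde\theta_i)/3)$, $1\le i\le p$. On the success event, apart from probability $o(1)$, (10) makes the clipping inactive near $\bar z$. Then $\mathcal T_R$ lies in a cube of half-width $3N^{1/2-\gamma}\Lambda^C$, so

$$
s_{k',R,1}\ge\gamma-\tfrac12-o(1).\tag{18}
$$

*Averaging.* Truncate every $s_{k,t,j}$ to $[0,\gamma-\frac12]$. Truncation from below changes each by $o(1)$. Truncation from above preserves monotonicity, (15), (16) and (18). It preserves (17) when $s_{k',t-1,1}$ is unaffected. When that term is truncated and $j\ge2$, the new right side of (17) is negative, so the inequality still holds.

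Take expectations conditional on success. The exceptional events contribute $o(1)$, because the variables are bounded and success has probability at least $\rho$. Given the data, both $k$ and $k'$ are uniform, and the mean of $\lambda_k$ is at most $b\log_2N$. Pass to a subsequence along which the conditional means of the truncated $s_{k,t,j}$ converge to limits $s_{t,j}$, and set $e_t=s_{t,1}+\frac12$ for $t\ge1$.

Monotonicity and (18) give $\frac12\le e_1\le\dots\le e_R=\gamma$. By (16) and (17), for every $t$,

$$
s_{R,j}\ge s_{t,j}\ge\bigl(e_t-(j-1)e_{t-1}-\tfrac12\bigr)_+ .
$$

By (15) and Jensen's inequality, $b\ge\sum_jn_js_{R,j}\ge\beta$. □

**Remark 5.4 (What the converse covers).** The limit does not depend on $\rho$. With payload at most $b\log_2N$ and $b<\beta$, the left side of (3) therefore tends to zero. The proof uses accuracy only for true parameters within $m^{-1/2}$ of one point of the given model. No adversarial likelihood is constructed.

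## 6. Communication and computation accounting

**Corollary 6.1 (Closed forms).** *The constant in Theorem 5.3 has the following properties.*

(i) *For $R=1$, $\ \beta=\sum_{j\le d}n_j\bigl(\gamma-\frac12-(j-1)\frac{1-\alpha}2\bigr)_+$.*

(ii) *Always $\beta\ge p(\gamma-\frac12)$. Equality holds if and only if $d=1$ or $R\ge2\gamma-1+\alpha$.*

(iii) *For $d=2$,*

$$
\beta=p\Bigl(\gamma-\frac12\Bigr)+\frac{p(p+1)}{4}\Bigl(\frac{2\gamma-1+\alpha}{R}-1\Bigr)_+ .
$$

(iv) *For $d=\infty$ and fixed $p,R,\alpha$, as $\gamma\to\infty$,*

$$
\gamma\asymp\beta^{\,1-(p/(p+1))^R}.
$$

*Proof.* Part (i) is (1) with $R=1$.

In general, the term $j=1$ equals $p(\gamma-\frac12)$. For $d\ge2$, the other terms all vanish exactly when every increment $e_t-e_{t-1}$ is at most $\frac12$. This is feasible exactly when $\gamma-e_0\le R/2$, which proves (ii). Otherwise equal increments are feasible and minimize the largest increment, which proves (iii).

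For (iv), put $\Sigma_t=\sum_jn_j(e_t-(j-1)e_{t-1}-\frac12)_+$. The objective lies between $\max_t\Sigma_t$ and $R\max_t\Sigma_t$. Since $n_1+\dots+n_J\asymp J^p$, we have $1+\Sigma_t\asymp e_t^{p+1}/e_{t-1}^p$. If all these ratios are at most $b$, then $e_t\le b^{1-\kappa}e_{t-1}^{\kappa}$ with $\kappa=p/(p+1)$. Iterating gives $\gamma\le b^{1-\kappa^R}e_0^{\kappa^R}$. Equal ratios attain this bound and are feasible for large $\gamma$. □

**Table 1:** Optimal payload per worker, in units of $\log_2N$ bits, for $p=1$, $K=N^{7/8}$ and gap $N^{-3/2}$.

| Model | Depth | $R=1$ | $R=2$ | $R\ge3$ |
|---|---|---|---|---|
| Exponential | $1$ | $1$ | $1$ | $1$ |
| Linear regression | $2$ | $31/16$ | $39/32$ | $1$ |
| Logistic or Cauchy | $\infty$ | $17/2$ | $11/8$ | $1$ |

For the entry $11/8$, the objective is convex in $e_1$ and takes that value throughout $[5/8,11/16]$. The other entries follow from Corollary 6.1.

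The theorem prices each resource in the question of Boucher and GPT-6.1.

*Local refits* have no leading-order value once higher derivatives can be evaluated. The converse allows unlimited refitting, while the optimal protocol fits once. The frontier exists for every $\alpha<1$, so the boundary $7/8$ belongs to the jackknife–Newton construction.

*Synchronizations* reduce the payload, for $d\ge2$, until $R$ reaches $2\gamma-1+\alpha$. Further rounds save nothing at leading order. For $R=1$, the threshold corresponds to a gap of $N^{-1+\alpha/2}$. This is the order $\sqrt K/N$ of the centered remainder that Boucher and GPT-6.1 retain in their proof. Every one-round protocol that improves on it by a power of $N$ must pay more than the cost $p(\gamma-\frac12)$ of the score digits.

*Bits* buy precision at the rate in part (iv) when $d=\infty$. Each round multiplies the shortfall from a linear return by $p/(p+1)$. In linear regression, part (iii) shows that Hessian compression cannot reduce the factor $p(p+1)/2$. Additional rounds only reduce the number of digits needed for each entry.

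## 7. Limitations and research agenda

### 7.1 Asymptotic regime

The theorem identifies the coefficient of $\log_2N$. It does not resolve lower-order terms, which make up the whole payload at $\gamma=1/2$. It excludes bounded $K$, subpolynomial block sizes, and growing $p$ or $R$. Only bits posted by workers are charged. For $\gamma>1/2$, the criterion measures fidelity to the pooled analysis, not an improvement in first-order risk.

### 7.2 Partially degenerate likelihoods

Assumption 2.2 excludes purely discrete observations. It also excludes models in which only some derivatives of a given order are redundant, such as linear regression with an intercept. Proposition 3.1 with $d=\infty$ still gives an upper bound under Assumption 2.1 alone. An exact answer for these models may require different precision exponents in different parameter directions.

## 8. Conclusion

For smooth fixed-dimensional models of depth $d$, with $K\to\infty$ and $K=N^{\alpha+o(1)}$ for some $\alpha<1$, the linear program (1) gives the exact leading-order cost of reproducing the centralized MLE in a fixed number of rounds. The model enters only through its dimension and depth. Any successful transcript, however it is encoded, carries as many bits to leading order as the derivative digits that the protocol of Section 3 sends directly.

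## Statements

No data or simulations are used. Apart from textbook inequalities and calculus, the proofs rely only on (T1)–(T4).

## A. Depth of the example models

Suppose the law of $X$ has a component with positive density on a connected open set $O$, possibly after fixing a discrete coordinate. Let $\psi:O\to\mathbb R^D$ be $C^1$, and suppose no nontrivial linear combination of its coordinates is constant. The columns of the matrices $\mathrm D\psi(x)$, $x\in O$, then span $\mathbb R^D$. Hence $(x_1,\dots,x_D)\mapsto\sum_i\psi(x_i)$ is a submersion somewhere, and the $D$-fold sum has a nonzero absolutely continuous part.

For Assumption 2.2(a), it therefore suffices to show that the functions $\partial^a\ell(\cdot\,;\theta_0)$ are affinely independent on $O$. Assumption 2.1 is a direct check in each case below.

*Exponential model.* Here $\Theta\subset(0,\infty)$ and $\ell=\log\tau-\tau x$. Take $\chi(\tau)=\tau$. The depth is $1$.

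*Linear regression.* Let $Y=W^\top\theta+\epsilon$ with independent standard normal noise, where $W\in\mathbb R^p$ is bounded and has a density that is positive on an open ball. Take for $\chi$ the monomials of degrees one and two. The functions $YW_i$ and $W_iW_j$, $i\le j$, are affinely independent. The depth is $2$.

*Cauchy location.* The $j$th parameter derivative of $-\log(1+(x-\tau)^2)$ is a rational function of $x$ with a pole of exact order $j$ at $x=\tau+i$. These functions are affinely independent, so the depth is infinite.

*Logistic regression.* Let the covariates $W$ be as in linear regression, possibly with an added intercept, and choose $\theta_0$ with nonzero slope. Put $g(u)=\log(1+e^u)$. On $\{Y=0\}$,

$$
\partial^a\ell=-W^a\,g^{(|a|)}(W^\top\theta_0).
$$

For each $j$, the monomials $W^a$ with $|a|=j$ are linearly independent, and $g^{(j)}$ is a polynomial of exact degree $j$ in $g'$. A nontrivial affine relation would make $g'(W^\top\theta_0)$, and hence $e^{W^\top\theta_0}$, an algebraic function of the covariates. This is impossible, so the depth is infinite.
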